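\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmo}{\{\pm1\}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\unif}{Unif}

\title{Approximate Testable Learning and the Price of Optimal Error}
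\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans and Kothari showed that testable learning with error $\opt+\eps$ requires uniform convergence. Many efficient tester-learners promise only $O(\opt)+\eps$, and the general lower bound does not apply to them. We ask how many samples such a relaxation can save.

We show that, at any fixed accuracy, it saves at most a square root. If a class can be testably learned with $m$ samples up to error $\psi(\opt)+\eps$, for any function $\psi$ with $\psi(0)=0$, then it can be testably learned up to error $\opt+\eps+\delta$ with $O(m^2\log^2(1/\delta)+m/\delta^2)$ samples, for $2^{-m}\le\delta\le1/2$. This holds for every class and target marginal, and for testers that read the labels. The bound is optimal up to the logarithmic factor. For combinatorial boxes, a quadratic gap appears already between $1.01\,\opt+\eps$ and $\opt+2\eps$.

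The result follows from a characterization with a sharp constant: whatever the approximation ratio, the best achievable additive error is one half of the Rademacher complexity, up to the above change in sample size.
\end{abstract}

\section{Introduction}

In the testable learning model of Rubinfeld and Vasilyan \cite{RV23}, an algorithm receives labeled examples from an arbitrary distribution and either rejects or outputs a hypothesis. It must accept when the marginal on examples is a given target $D$, whatever the labels are. When it accepts, its hypothesis must compete with $\opt$, the least error of any concept in a class $\cC$.

For the guarantee $\opt+\eps$, Gollakota, Klivans and Kothari \cite{GKK23} related the sample complexity of this task to the Rademacher complexity $\cR_M(\cC,D)$. Roughly $M$ samples suffice if $\cR_M\le\eps/5$, and $\Omega(\sqrt M)$ are needed if $\cR_M\ge5\eps$. Hence testable learning requires uniform convergence, unlike ordinary learning under a fixed marginal.

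Much of the later algorithmic work aims at a weaker guarantee. The fully polynomial-time tester-learners for halfspaces \cite{GKSV24,DKK23,GKSV23} achieve error $O(\opt)+\eps$, and they use the labels to decide which tests to run. The general lower bound of \cite{GKK23} says nothing about such algorithms. Its hard distribution has random labels, so that $\opt\approx(1-\cR_M)/2$, and when $\cR_M<1/2$ a constant hypothesis is already a $2$-approximation. For approximate guarantees, that paper treats two special cases: classes with $\cR_M$ close to $1$, and classes that shatter a random sample. This leaves a basic question.

\begin{center}
\emph{Does approximate testable learning require uniform convergence,\\ and how many samples can approximation save?}
\end{center}

\subsection{Our results}

We call a tester-learner \emph{approximate} if its guarantee is $\psi(\opt)+\eps$ for some function $\psi$ with $\psi(0)=0$. This covers $C\cdot\opt+\eps$ and $\sqrt{\opt}+\eps$. It even covers algorithms that promise nothing about their hypothesis unless $\opt=0$. All our results concern sample complexity and not running time.

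\paragraph{From approximate to optimal error.} Our main theorem removes $\psi$ and leaves $\eps$ essentially unchanged.

\begin{theorem}[Removing the approximation factor; see Section~\ref{sec:upper}]\label{thm:main}
Suppose that $\cC$ can be testably learned w.r.t.\ $D$ up to error $\psi(\opt)+\eps$ with $m$ samples, where $\psi(0)=0$. Then for every $2^{-m}\le\delta\le1/2$, it can be testably learned w.r.t.\ $D$ up to error $\opt+\eps+\delta$ with
\[ O\Big(m^2\log^2\frac1\delta+\frac m{\delta^2}\Big) \]
samples. The new algorithm depends only on $\cC,m,\eps,\delta$, and its tester ignores the labels.
\end{theorem}

Since the new algorithm does not depend on $D$, it accepts every marginal for which some $m$-sample approximate tester-learner with this $\eps$ exists. Smaller values of $\delta$ are covered by increasing $m$ to $\lceil\log_2(1/\delta)\rceil$.

\paragraph{Approximation can save a square root.} Both terms in Theorem~\ref{thm:main} are necessary.

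\begin{theorem}[Optimality; see Theorems~\ref{thm:boxes} and~\ref{thm:parities}]\label{thm:tight}
For all sufficiently large $m$ and all $0<\delta\le1/512$, there are $\cC$, $D$ and $\eps\ge0$ such that error $O(\opt)+\eps$ is testably achievable with $m$ samples, while error $\opt+\eps+\delta$ requires $\Omega(m^2+m/\delta^2)$ samples. For every fixed $\gamma>0$ and all sufficiently small fixed $\eps,\delta>0$, the bound $\Omega(m^2)$ holds even with $(1+\gamma)\opt+\eps$ in place of $O(\opt)+\eps$.
\end{theorem}

Thus Theorem~\ref{thm:main} is tight up to a constant factor when $\delta$ is constant and when $\delta\le1/(\sqrt m\log m)$. In between, it is tight up to a factor $\log^2(1/\delta)$.

\paragraph{Half the Rademacher complexity.} We obtain Theorem~\ref{thm:main} by placing the Rademacher complexity between the weakest guarantee and the strongest.

\begin{theorem}[Sharp characterization; see Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:char}
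Fix $\cC$ and $D$.
\begin{itemize}
\item (Lower bound.) Under the assumptions of Theorem~\ref{thm:main}, $\cR_M(\cC,D)\le2\eps+\delta$ for some $M=O(m^2\log^2(1/\delta)+m/\delta^2)$.
\item (Upper bound.) For every $M$, the class $\cC$ can be testably learned w.r.t.\ $D$ up to error $\opt+\frac12\cR_M(\cC,D)+O(1/\sqrt M)$ with $3M$ samples.
\end{itemize}
\end{theorem}

For fixed $\delta$, the first part extends the $\Omega(\sqrt M)$ bound of \cite{GKK23} to every approximate guarantee. It also drops their assumption that samples from $D$ have no repeated points. The matching constants matter because $\cR_M$ can stay flat over an arbitrarily long range of $M$. A constant factor in the error can therefore hide an unbounded factor in the sample size.

\paragraph{Techniques.} Most of the work is in the lower bound. Draw $M$ points from $D$ with random signs, find the concept $f$ that best fits the signs, and label the points by $f$. The uniform distribution on this pool has $\opt=0$. A learner that sees few labels cannot correlate with the signs, so its error is at least about $\cR_M/2$. A tester that ignores labels accepts the pool when $M\gg m^2$, by the birthday argument of \cite{RV23,GKK23}.

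That argument breaks down once the tester reads labels, because $f$ depends on the whole pool. We make the labels nearly independent by conditioning on about $m^2$ of them. Conditioning distorts the marginal, and we restore it exactly by reweighting the pool and adding fresh points where it has become sparse. The cost of this repair is proportional to the information revealed. Charging one bit per label would multiply the $m^2$ term by a power of $1/\delta$.

To avoid this, we apply the minimax theorem over all admissible reweightings. The resulting bound on $\cR_M$ has a slack term, which measures how hard it is to predict the labels from the signs and a short advice string. The same quantity bounds the entropy of the labels. The slack therefore pays for the information revealed.

\subsection{Related work}

The closest work after \cite{GKK23} is that of Dughmi and Pour \cite{DP26a} (see also \cite{DP26b}). They study realizable learning with error bounds certified from \emph{unlabeled} data. They show that the one-inclusion graph learner, given $em^2/\eta$ samples, has error at most $e\eps+\eta$ whenever error $\eps$ is certifiable with $m$ samples. They also show that any learner that does not know the marginal needs a nearly quadratic blowup. Our warm-up (Section~\ref{sec:warmup}) is close to their positive result. Our main lower bound handles testers that read labels, and in our separation both algorithms know $D$. They observe that labels make testable realizable learning trivial, since one can reject whenever the hypothesis has large error. That option is not available here, because the tester must also accept noisy labels.

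Bun, Desai and Ferreira Pinto \cite{BDF26} give Rademacher lower bounds for identity testing against bounded distinguishers and for testable verification with additive error. Talagrand \cite{Tal87} showed that a class without uniform convergence shatters almost every sample from some set of positive measure. This suggests the qualitative form of our lower bound. A tester can also be viewed as a constraint satisfaction problem of arity $m$ whose variables are the labels, which relates our problem to subsampling theorems \cite{AFKK03,BCC26}. We use none of these results.

Several of our tools are borrowed. Conditioning on a few coordinates to decouple the rest is the pinning, or correlation rounding, method \cite{Mon08,RT12,MR17}. The class $\cK$ in Section~\ref{sec:K} is a convex version of the covers that Hopkins, Kane, Lovett and Mahajan \cite{HKLM22} obtain by running a learner on all labelings. Our upper bound combines Cover's predictor \cite{Cov65}, random playout \cite{RSS12}, and a pair of forward and backward martingales in the spirit of \cite{ACSZ23}. The gap for boxes resembles the gap between ordinary and robust mean testing \cite{DKS17}.

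\section{Preliminaries}

\subsection{Notation and conventions}

Concepts and hypotheses map a domain $\cX$ to $\pmo$. We write $D$ for the target marginal, $\cD$ for a distribution on $\cX\times\pmo$, and $Q=D\times\unif\pmo$. For $p:\cX\to[-1,1]$, let $L(p,\cD)=\frac12\E_{\cD}[1-yp(x)]$. This is the classification error when $p$ is $\pmo$-valued. Let $\opt=\inf_{f\in\cC}L(f,\cD)$. We set $\sgn(0)=1$, and $\lesssim$ hides absolute constants.

Entropy $H$, mutual information $I$ and $\KL$ are measured in nats. Pinsker's inequality states that total variation (TV) distance is at most $\sqrt{\KL/2}$. We make the customary measurability assumptions. It suffices that $\cX$ is standard Borel, $\cC$ is countable, and algorithms are jointly measurable.

\subsection{Learning models}

We use the now standard form of the definition (see e.g.\ \cite{BDF26}), with a general error guarantee.

\begin{definition}[Testable learning]
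A tester-learner $\cA$ receives $m\ge1$ independent samples from $\cD$, accepts or rejects, and outputs a hypothesis $h$. It testably learns $\cC$ w.r.t.\ $D$ up to error $\psi(\opt)+\eps$ if the following hold.
\begin{itemize}
\item (Soundness.) For every $\cD$, the probability that $\cA$ accepts and $L(h,\cD)>\psi(\opt)+\eps$ is at most $0.01$.
\item (Completeness.) For every $\cD$ with marginal $D$, it accepts with probability at least $0.99$.
\end{itemize}
\end{definition}

\subsection{Rademacher complexity}

For a class $\cC$ of functions into $[-1,1]$ and uniformly random signs $\sigma_i$, let
\[ \widehat\cR(\cC;x_1,\dots,x_n)=\E_\sigma\sup_{f\in\cC}\frac1n\sum_{i\le n}\sigma_if(x_i),\qquad \cR_n(\cC,D)=\E_{x\sim D^{\otimes n}}\widehat\cR(\cC;x). \]
Changing one pair $(x_i,\sigma_i)$ moves the supremum by at most $2/n$. By the Efron--Stein inequality, both the supremum and $\widehat\cR$ have variance at most $1/n$. It follows that placing an absolute value inside the supremum, as in \cite{GKK23}, changes $\cR_n$ by at most $1/\sqrt n$.

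We use two standard facts \cite[Chapter 26]{SB14}. By \emph{contraction}, composing a class with a $1$-Lipschitz function does not increase $\cR_n$. By \emph{symmetrization}, $\E\sup_f(\E_Df-\frac1n\sum_if(x_i))\le2\cR_n$.

\section{Approximate testable learning requires uniform convergence}

In this section we prove the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Suppose that $\cA$ testably learns $\cC$ w.r.t.\ $D$ up to error $\psi(\opt)+\eps$ with $m$ samples, where $\psi(0)=0$. If $2^{-m}\le\delta\le1/2$ and $M\ge C(m^2\log^2(1/\delta)+m/\delta^2)$, then $\cR_M(\cC,D)\le2\eps+\delta$.
\end{theorem}

Throughout the section we fix $\cA$, assume $\eps\le1/2$ (otherwise the claim is trivial), and write $\cR_M=\cR_M(\cC,D)$. Draw $\xi_i=(x_i,\sigma_i)\sim Q$ independently for $i\in[M]$. Let $f\in\cC$ maximize $\sum_i\sigma_if(x_i)$, chosen by applying a fixed rule to a randomly shuffled copy of the sequence. Put $z_i=f(x_i)$, and call the pairs $(x_i,z_i)$ the \emph{pool}. The joint law of $f$ and $(\xi_i)$ is invariant under permuting the indices. In particular, $\E[\sigma_iz_i]=\cR_M$ for every $i$.

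\subsection{Warm-up: testers that ignore the labels}\label{sec:warmup}

This special case shows where the constant $2$ and the two terms of the bound come from.

\begin{lemma}
If the decision of $\cA$ to accept does not depend on the labels and $M\ge100m^2$, then $\cR_M\le2\eps+O(\sqrt{m/M})$.
\end{lemma}
\begin{proof}
Let $\cD$ be uniform on the pool, so that $\opt=0$, and run $\cA$ on $(x_i,z_i)_{i\le m}$. By completeness, it accepts with probability at least $0.99$. Given $\cD$, its input is a sample without replacement, which is within TV distance $m^2/M\le0.01$ of $\cD^{\otimes m}$. By soundness, $L(h,\cD)\le\eps$ with probability at least $0.97$.

Given the points and the coins of $\cA$, the hypothesis $h$ is one of $2^m$ functions that do not depend on the signs. Hoeffding's inequality and a union bound give $\frac1M\sum_i\sigma_ih(x_i)\lesssim\sqrt{m/M}$ with probability $0.99$. When both events hold, $\frac1M\sum_i\sigma_iz_i\le2\eps+O(\sqrt{m/M})$. The left side has mean $\cR_M$ and variance at most $1/M$, which proves the claim.
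\end{proof}

For general testers the plan is as follows. Section~\ref{sec:K} places the hypotheses of $\cA$ in a small convex class. Section~\ref{sec:rounds} reveals the pool in rounds, and shows that the guarantee of $\cA$ applies in any round that reveals little. Section~\ref{sec:info} finds such a round, at a cost governed by the entropy of the labels. Section~\ref{sec:slack} bounds $\cR_M$ and this entropy together.

\subsection{A convex class of hypotheses}\label{sec:K}

Let $\omega$ denote the input and coins of $\cA$, and let $h_\omega$ be its hypothesis. Let $\lambda_0$ be the law of $\omega$ when the samples come from $Q$. Define the convex class
\[ \cK=\Big\{\E_{\omega\sim\lambda}h_\omega:\ \lambda\text{ is a probability measure with }\lambda\le2^{m+1}\lambda_0\Big\}. \]

\begin{lemma}\label{lem:K}
\begin{enumerate}[(a)]
\item Let $\cD$ have marginal $D$. If $L(h_\omega,\cD)\le t$ with probability at least $1/2$ when $\cA$ is run on $\cD$, then $L(p,\cD)\le t$ for some $p\in\cK$.
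\item For $n$ independent pairs $(x_i,\sigma_i)\sim Q$,
\[ \E\sup_{p\in\cK}\Big[\frac1n\sum_i\big(\sigma_ip(x_i)-|p(x_i)|\big)+\E_D|p|\Big]\le6\sqrt{m/n}. \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\cD\le2Q$, the law of $\omega$ is at most $2^m\lambda_0$. Let $\lambda$ be this law conditioned on $L(h_\omega,\cD)\le t$, and use that $L$ is affine.

(b) For $\beta>0$, Jensen's inequality gives
\[ \exp\Big(\beta\sup_{p\in\cK}\sum_i\sigma_ip(x_i)\Big)\le2^{m+1}\E_{\omega\sim\lambda_0}\exp\Big(\beta\sum_i\sigma_ih_\omega(x_i)\Big). \]
The right side has expectation at most $2^{m+1}e^{\beta^2n/2}$. Optimizing $\beta$ gives $\cR_n(\cK,D)\le\sqrt{2(m+1)(\ln2)/n}\le2\sqrt{m/n}$. This bounds the terms $\sigma_ip(x_i)$. By symmetrization and contraction, the remaining terms contribute at most $4\sqrt{m/n}$.
\end{proof}

\subsection{Revealing the pool in rounds}\label{sec:rounds}

Let $\ell=400m$, let $J$ be a positive integer to be chosen later, and put $T=J\ell$. Assume that
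\begin{equation}\label{eq:size} M\ge\max\{24T,\,100\ell^2\}. \end{equation}
Draw fresh points $x_1',\dots,x_M'\sim D$ independently of everything else, and put $z_i'=f(x_i')$. There will be $2J$ rounds, numbered from $0$. Let $\cG_j$ denote everything revealed before round $j$. The index $M$ is never revealed, and it serves as a typical unseen index.

\paragraph{Admissible distributions.} Given $\cG_j$, define the following objects.
\begin{itemize}
\item $g_j(x,\sigma)$ is the conditional density of $\xi_M$ w.r.t.\ $Q$, and $\bar g_j(x)=\frac12(g_j(x,1)+g_j(x,-1))$.
\item $a_j(x,y)$ is the conditional density of $(x_M,z_M)$ w.r.t.\ $D$ times counting measure. Thus $a_j(x,1)+a_j(x,-1)=\bar g_j(x)$.
\item $F_j=\{x:\bar g_j(x)<1/2\}$ is the region where the pool has become sparse.
\item $b_j(x,y)=\pr[f(x)=y\mid\cG_j]$, and $c_j(x,y)=a_j(x,y)+\one_{F_j}(x)\,b_j(x,y)$.
\end{itemize}
We identify a labeled distribution with marginal $D$ with its label probabilities $\pi(x,y)$, and call it \emph{admissible} if $\pi\le2c_j$. The set $\Pi_j$ of admissible distributions is convex and weak-$*$ compact. It is nonempty because $c_j(x,1)+c_j(x,-1)\ge1/2$ for all $x$. Let
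\[ v_j=\max_{\pi\in\Pi_j}\ \inf_{p\in\cK}L(p,\pi), \]
let $\pi_j$ attain the maximum, and put $w_j=\pi_j/(2c_j)\in[0,1]$, with $0/0=0$.

Let $\widehat P_j$ be the empirical distribution of $(x_i,z_i)_{i>j\ell}$. Let $\cD_j$ be the distribution of the first point kept in independent repetitions of the following \emph{trial}. Toss a fair coin. On heads, take a point from $\widehat P_j$. On tails, take $(x',f(x'))$ for $x'\sim D$, and discard it if $x'\notin F_j$. Keep a surviving point $(x,y)$ with probability $w_j(x,y)$. (If a trial keeps a point with probability zero, set $\cD_j=\widehat P_j$.) All labels of $\cD_j$ agree with $f$, so it has $\opt=0$.

\paragraph{Round $j$.}
\begin{enumerate}
\item For $j\ell<i\le(j+1)\ell$, reveal $V_i=(\xi_i,\ z_i,\ x_i',\ z_i'\one_{F_j}(x_i'))$.
\item Perform one trial for each such $i$, using $(x_i,z_i)$ on heads and $(x_i',z_i')$ on tails.
\item If at least $m$ points are kept, run $\cA$ on the first $m$ of them to obtain $h$.
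\item Reveal the coins used in steps 2 and 3. Also reveal the bit $e_j$ indicating that $\cA$ was run and $L(h,\cD_j)\le\eps$.
\end{enumerate}

The bit $e_j$ is symmetric in the unrevealed indices and does not involve their fresh points. Two facts follow by induction. First, given $\cG_j$, the joint law of $f$ and $(\xi_i)_{i>j\ell}$ is invariant under permuting these indices. Second, the points $(x_i')_{i>j\ell}$ are independent of $(\cG_j,f,\xi_1,\dots,\xi_M)$. The densities above exist because $\cG_j$ consists of data independent of $\xi_M$ together with finitely many bits.

Let $V^{(j)}=(\xi_M,z_M,x_M',z_M'\one_{F_j}(x_M'))$. We measure what round $j$ reveals about an unseen index by
\[ \gamma_j=\E\Big[\KL\big(\mathrm{Law}(V^{(j)}\mid\cG_{j+1})\,\big\|\,\mathrm{Law}(V^{(j)}\mid\cG_j)\big)\ \Big|\ \cG_j\Big]. \]

\begin{lemma}\label{lem:round}
Almost surely, $v_j\le\eps+8\ell/M+60\sqrt{\gamma_j}+10^4\ell\gamma_j$.
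\end{lemma}
\begin{proof}
Condition on $\cG_j$ throughout. Since $v_j\le1$, we may assume $\ell\gamma_j\le10^{-4}$.

We first apply completeness. The KL divergence of the joint law of the $\ell$ variables $V_i$ from the product of their marginals is $\sum_iI(V_i;V_{j\ell+1},\dots,V_{i-1})$. By symmetry we may replace $V_i$ by $V^{(j)}$ in the $i$th term, so each term is at most $\gamma_j$. The two laws are therefore within TV distance $0.01$. Under the product law the trials are independent, and each outputs a point with subprobability density $\frac12w_jc_j=\pi_j/4$. Keeping $m$ points takes $4m$ trials in expectation, so $\ell$ trials suffice with probability $0.99$. Hence
\begin{equation}\label{eq:close}
\text{the input of $\cA$ is within TV distance $0.02$ of $\pi_j^{\otimes m}$,}
\end{equation}
where not running $\cA$ counts as a separate outcome. Since $\pi_j$ has marginal $D$, the algorithm is run and accepts with probability at least $0.97$.

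Next we apply soundness. Condition further on $f$ and $\widehat P_j$, which fixes $\cD_j$. The pool points of this round are a sample without replacement from $\widehat P_j$. Sampling with replacement changes their law by at most $\ell^2/M\le0.01$ in TV distance. After this change, the kept points are an initial segment of an i.i.d.\ sequence from $\cD_j$. So $\cA$ is run, accepts and has $L(h,\cD_j)>\eps$ with probability at most $0.02$. Removing the extra conditioning, we get $\pr[e_j=1]\ge0.95$.

Finally we transfer the error bound from $\cD_j$ to $\pi_j$. The function $\zeta(x,y)=w_j(x,y)(\one[h(x)\ne y]-\eps)$ is determined by $\cG_{j+1}$, and $|\zeta|\le1$. If $e_j=1$, then
\[ \E_{\widehat P_j}\zeta+\int_{F_j}\zeta(x,f(x))\,dD\le0. \]
Replacing $\widehat P_j$ by $\widehat P_{j+1}$ changes the left side by at most $4\ell/M$. Taking expectations given $\cG_{j+1}$ shows that, when $e_j=1$,
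\[ \sum_y\int\zeta\cdot(a_{j+1}+\one_{F_j}b_{j+1})\,dD\le4\ell/M. \]
On the other hand, $\sum_y\int\zeta c_j\,dD=\frac12(L(h,\pi_j)-\eps)$. Thus $e_j=1$ implies
\[ L(h,\pi_j)\le\eps+8\ell/M+2d,\qquad\text{where } d=\|a_{j+1}-a_j\|_1+\|\one_{F_j}(b_{j+1}-b_j)\|_1. \]
Each term of $d$ is at most twice the TV distance between the two laws in the definition of $\gamma_j$. So $\E d\le3\sqrt{\gamma_j}$, and $d\le30\sqrt{\gamma_j}$ with probability at least $0.9$.

Hence, with probability at least $0.85$, the algorithm is run and $L(h,\pi_j)\le\eps+8\ell/M+60\sqrt{\gamma_j}$. This event depends only on the input and coins of $\cA$. By \eqref{eq:close}, it has probability at least $0.83$ when $\cA$ is run on $\pi_j$. Lemma~\ref{lem:K}(a) and the choice of $\pi_j$ complete the proof.
\end{proof}

\subsection{Some round reveals little}\label{sec:info}

Let $\varphi(t)=t\ln t-t+1$, which is convex and nonnegative. Define
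\[ \kappa=\frac1TH(z_{\le T}\mid\xi_{\le T}),\qquad \iota=I(\xi_M;\cG_{2J})=\E\int\varphi(g_{2J})\,dQ. \]
Thus $\kappa$ is the entropy per label, and $\iota$ is the total distortion caused by the rounds. Both are finite.

\begin{lemma}\label{lem:info}
We have $\iota\le4(T\kappa+J)/M$. Moreover, some round $j$ has $\E\gamma_j\le(\kappa+6\iota)/J$.
\end{lemma}
\begin{proof}
Let $F=\bigcup_{j<2J}F_j$. For $D$-almost every $x$, the sequence $\bar g_j(x)$ is a martingale, so $\varphi(\bar g_j(x))$ is a nonnegative submartingale. Also $\varphi>1/7$ on $[0,1/2]$. Doob's maximal inequality and convexity give
\begin{equation}\label{eq:sparse} \E D(F)\le7\,\E\int\varphi(\bar g_{2J})\,dD\le7\iota. \end{equation}

Let $Y$ consist of $\xi_{\le2T}$, $x'_{\le2T}$ and the coins of all rounds. It is independent of $\xi_{>2T}$. The rest of $\cG_{2J}$ is a discrete variable $Z$, consisting of $z_{\le2T}$, the revealed labels $z_i'$, and the bits $e_j$. Since the $\xi_i$ are independent,
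\[ (M-2T)\iota\le I(\xi_{>2T};\cG_{2J})\le H(Z\mid Y). \]
The labels $z_{\le2T}$ contribute at most $2T\kappa$ to this entropy. List the other bits in the order in which they are revealed. Whether $z_i'$ is revealed is determined by $Y$ and earlier bits, so by \eqref{eq:sparse} it contributes at most $7\iota\ln2\le5\iota$. Therefore $H(Z\mid Y)\le2T\kappa+10T\iota+2J$. The first claim now follows from $M\ge24T$.

For the second claim, let $\cG_j^+=(\cG_j,\xi_M,z_M,x_M')$, and let $H_j\in[0,\ln2]$ be the entropy of the conditional law of $z_M'$ given $\cG_j^+$. The chain rule and the independence of $x_M'$ give
\[ \E\gamma_j=I(\xi_M,z_M;\cG_{j+1}\mid\cG_j)+\E\big[\one_{F_j}(x_M')(H_j-H_{j+1})\big]. \]
Over $J\le j<2J$, the first terms sum to
\[ I(\xi_M,z_M;\cG_{2J}\mid\cG_J)\le\iota+H(z_M\mid\xi_M,\cG_J)\le\iota+\kappa. \]
The last step holds because $\cG_J$ contains $(\xi_i,z_i)_{i\le T}$. Indeed, by symmetry, each term of $T\kappa=\sum_{i\le T}H(z_i\mid\xi_{\le T},z_{<i})$ is at least $H(z_M\mid\xi_M,\xi_{\le T},z_{\le T})$.

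For the second terms, let $\tau$ be the first $j$ with $x_M'\in F_j$. Since $H_j$ is a supermartingale for $(\cG_j^+)$, these terms are nonnegative, and replacing $\one_{F_j}(x_M')$ by $\one[\tau\le j]$ can only increase them. Their sum over all rounds then telescopes to at most $\ln2\cdot\pr[x_M'\in F]\le5\iota$. Averaging over $J\le j<2J$ proves the claim.
\end{proof}

\subsection{Large Rademacher complexity makes the labels predictable}\label{sec:slack}

Fix a round $j$ as in Lemma~\ref{lem:info}, and a parameter $0<\eta\le1/e$. The function $L(p,\pi)$ is affine and continuous in each argument, $\cK$ is convex, and $\Pi_j$ is convex and compact. By the minimax theorem \cite{Sio58}, we can choose $p\in\cK$, depending only on $\cG_j$, such that
\begin{equation}\label{eq:minimax} L(p,\pi)\le v_j+\eta\qquad\text{for all }\pi\in\Pi_j. \end{equation}
Write $u=|p|$ and $s=\sgn p$, and define
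\[ \Delta=\E\Big[u(x_M)\one[z_M\ne s(x_M)]+(1-u(x_M))\one[z_M\ne\sigma_M]\Big]. \]
A small $\Delta$ means that $f$ follows $p$ where $p$ is confident, and follows the random signs elsewhere. The next two lemmas show that $\Delta$ appears as slack in the bound on $\cR_M$ and also controls $\kappa$.

\begin{lemma}\label{lem:slack}
$\cR_M+\Delta/3\le2\E v_j+2\eta+9\sqrt{m/M}+56\iota$.
\end{lemma}
\begin{proof}
For $y\in\pmo$ we have $1-yp=1-u+2u\one[y\ne s]$. Put $a(x)=a_j(x,-s(x))$. The distribution with $\pi(x,-s(x))=\min\{1,2c_j(x,-s(x))\}$ is admissible, because $c_j(x,1)+c_j(x,-1)\ge1/2$. So \eqref{eq:minimax} gives
\begin{equation}\label{eq:budget} \int(1-u)\,dD+2\int u\min\{1,2a\}\,dD\le2v_j+2\eta. \end{equation}

Abbreviate $(x,\sigma,z)=(x_M,\sigma_M,z_M)$, and evaluate $p,u,s$ at $x$. From $\sigma z=\sigma p+\sigma z(1-zp)$ we obtain
\begin{equation}\label{eq:split} \cR_M=\E[\sigma p+1-u]-2\E\big[(1-u)\one[z\ne\sigma]\big]+2\E\big[u\sigma z\one[z\ne s]\big]. \end{equation}
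By symmetry, the first term is unchanged if we average it over the indices $i>2T$. There are at least $M/2$ of them, so by Lemma~\ref{lem:K}(b) this term is at most $\E\int(1-u)\,dD+9\sqrt{m/M}$.

In the last term, only the event $z=\sigma=-s$ contributes positively. Given $\cG_j$, its density in $x$ is at most $\min\{a,G/2\}$, where $G(x)=\max_\sigma g_j(x,\sigma)$. Combining these bounds with \eqref{eq:budget} and \eqref{eq:split},
\[ \cR_M\le2\E v_j+2\eta+9\sqrt{m/M}-2\E\big[(1-u)\one[z\ne\sigma]\big]-2\E\int u\,\Gamma\,dD, \]
where $\Gamma=\min\{1,2a\}-\min\{a,G/2\}$.

We claim that $\Gamma\ge a/6-14\varphi(G)$. Note that $a\le G$. If $a\le1/2$, then $\Gamma\ge a$. If $a>1/2$ and $G\le3/2$, then $\Gamma\ge1/4\ge a/6$. If $G>3/2$, then $\Gamma\ge-G/2\ge a/6-G$. In this case $G\le14\varphi(G)$, because $\varphi(t)/t$ is increasing for $t\ge1$ and exceeds $1/14$ at $t=3/2$. This proves the claim.

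The lemma follows, since $\E\int ua\,dD=\E[u\one[z\ne s]]$ and $\E\int\varphi(G)\,dD\le2I(\xi_M;\cG_j)\le2\iota$.
\end{proof}

\begin{lemma}\label{lem:compress}
If $J\ge1/\eta$, then $\kappa\lesssim(\Delta+\eta)\ln(1/\eta)$.
\end{lemma}
\begin{proof}
Write $p=\E_{\omega\sim\lambda}h_\omega$, where $\lambda\le2^{m+1}\lambda_0$ depends only on $\cG_j$. Let $k=\lceil32\ln(2/\eta)\rceil$. Draw $W=(\omega_1,\dots,\omega_k)$ from $\lambda^{\otimes k}$, and let $\tilde p$ be the average of the $k$ hypotheses. For each $x$, Hoeffding's inequality gives $|\tilde p(x)-p(x)|\le1/4$ except with probability $\eta$.

For $i>2T$, predict $z_i$ to be $\sgn\tilde p(x_i)$ if $|\tilde p(x_i)|>1/2$, and $\sigma_i$ otherwise. Suppose $\tilde p(x_i)$ is within $1/4$ of $p(x_i)$. In the first case the prediction is $s(x_i)$ and $u(x_i)\ge1/4$. In the second case $1-u(x_i)\ge1/4$. So the prediction is wrong with probability at most $4\Delta+\eta$. The binary entropy of $t$ is at most $t\ln(1/\eta)+\ln(1+\eta)$, and hence
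\[ H(z_i\mid\xi_i,W)\le(4\Delta+\eta)\ln(1/\eta)+\eta. \]
Now let $U$ be a set of $T$ indices greater than $2T$. By symmetry and data processing,
\[ T\kappa=H(z_U\mid\xi_U)\le I(W;\cG_j)+\sum_{i\in U}H(z_i\mid\xi_i,W). \]
Finally, $I(W;\cG_j)\le\E\KL(\lambda^{\otimes k}\|\lambda_0^{\otimes k})\le2km$, and $m/T\le1/J\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\eta=\delta/30$ and $\Lambda=\ln(1/\eta)$. Since $\delta\ge2^{-m}$, we have $\Lambda\lesssim m$. Let $B\ge100$ be an absolute constant to be fixed below, and put $J=\lceil B\Lambda(\ell+1/\eta)\rceil$. We require
\[ M\ge B\Lambda T+BJ/\eta+m/\eta^2, \]
which implies \eqref{eq:size}. The right side is $O(\Lambda^2m^2+\Lambda^2m/\eta+(\Lambda+m)/\eta^2)=O(\Lambda^2m^2+m/\eta^2)$. So the requirement holds once $C$ is large enough in terms of $B$.

In the rest of the proof, implied constants do not depend on $B$. Put $\bar\Delta=\Delta+\eta$. Lemma~\ref{lem:compress} gives $\kappa\lesssim\Lambda\bar\Delta$. Lemma~\ref{lem:info} then gives $\iota\lesssim\bar\Delta/B$ and $\E\gamma_j\lesssim\Lambda\bar\Delta/J$. By the choice of $J$,
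\[ \ell\,\E\gamma_j\lesssim\bar\Delta/B,\qquad \E\sqrt{\gamma_j}\lesssim\sqrt{\eta\bar\Delta/B}\le\bar\Delta/\sqrt B. \]
Also $\ell/M\le\eta$ and $\sqrt{m/M}\le\eta$. Substituting Lemma~\ref{lem:round} into Lemma~\ref{lem:slack}, we obtain
\[ \cR_M+\Delta/3\le2\eps+27\eta+O\big(\bar\Delta/\sqrt B\big). \]
Choose $B$ so that the last term is at most $\bar\Delta/3$. Then $\Delta$ cancels, and $\cR_M\le2\eps+28\eta\le2\eps+\delta$.
\end{proof}

\section{Testable learning up to half the Rademacher complexity}\label{sec:upper}

As in \cite{GKK23}, our tester computes the empirical Rademacher complexity. To reach the constant $1/2$, we replace empirical risk minimization by an improper learner.

\begin{theorem}\label{thm:upper}
For every $\cC$ and $M$ there is a learner that, given $3M$ samples from any $\cD$, outputs $h$ such that with probability at least $0.99$,
\[ L(h,\cD)\le\opt+\tfrac12\widehat\cR+O(1/\sqrt M). \]
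Here $\widehat\cR$ is the empirical Rademacher complexity of $\cC$ on the first $M$ points. Consequently, $\cC$ can be testably learned w.r.t.\ any $D$ up to error $\opt+\frac12\cR_M(\cC,D)+O(1/\sqrt M)$ with $3M$ samples.
\end{theorem}
\begin{proof}
Call the first $M$ points $x_1',\dots,x_M'$ and discard their labels. Call the next $M$ examples $(x_i,y_i)$. For $i\in[M]$ and $y\in\{-1,0,1\}$, let
\[ \Psi_i(x,y)=\E_\sigma\max_{f\in\cC}\Big[\sum_{t<i}y_tf(x_t)+yf(x)+\sum_{t>i}\sigma_tf(x_t')\Big]. \]
For $y=\pm1$, write $\Psi_i(x,y)-\Psi_i(x,0)=\alpha_i(x)+yp_i(x)$. This difference lies in $[-1,1]$, and hence so do $\alpha_i$ and $p_i$. Let $p=\frac1M\sum_ip_i$.

Put $\Phi_0=M\widehat\cR$ and $\Phi_i=\Psi_i(x_i,y_i)$. Then $\Phi_{i-1}=\frac12(\Psi_i(x_i',1)+\Psi_i(x_i',-1))$. Since $\Psi_i(x,0)$ does not depend on $x$,
\[ \Phi_M-\Phi_0=\sum_i\big(\alpha_i(x_i)+y_ip_i(x_i)\big)-\sum_i\alpha_i(x_i'). \]
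The functions $\alpha_i,p_i$ depend only on $(x_t,y_t)_{t<i}$ and $(x_t')_{t>i}$. Subtract from each summand its mean over a fresh example from $\cD$. Given all the $x_t'$, the first sum becomes a martingale in increasing $i$. Given all the $(x_t,y_t)$, the second becomes a martingale in decreasing $i$. Each has variance at most $M$. By Chebyshev's inequality, with probability $0.999$,
\[ \E_{\cD}[yp(x)]\ge\Phi_M/M-\widehat\cR-O(1/\sqrt M). \]
Also $\Phi_M=\max_f\sum_iy_if(x_i)$. Comparing with one fixed near-optimal concept gives $\Phi_M/M\ge1-2\opt-O(1/\sqrt M)$ with probability $0.999$. When both bounds hold, $L(p,\cD)\le\opt+\frac12\widehat\cR+O(1/\sqrt M)$.

For $\theta$ uniform in $[-1,1]$, the classifier $\sgn(p-\theta)$ has expected error $L(p,\cD)$. These classifiers form a class of VC dimension at most $1$. The learner outputs the one that does best on the last $M$ examples, which loses a further $O(1/\sqrt M)$ with probability $0.999$.

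For the final claim, accept if and only if $\widehat\cR\le\cR_M(\cC,D)+10/\sqrt M$. Completeness follows from Chebyshev's inequality, and soundness from the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M$ as in Theorem~\ref{thm:lower}, with a sufficiently large constant. Run the learner of Theorem~\ref{thm:upper}, and accept if and only if $\widehat\cR\le2\eps+3\delta/2$. Under the marginal $D$, the variable $\widehat\cR$ has mean at most $2\eps+\delta$ and variance at most $1/M\le\delta^2/400$. This gives completeness. Except with probability $0.01$, acceptance implies $L(h,\cD)\le\opt+\eps+3\delta/4+O(1/\sqrt M)\le\opt+\eps+\delta$.
\end{proof}

\section{Separating approximate from optimal error}

\subsection{Combinatorial boxes}

Let $q$ divide $n$, and let $D$ be uniform on $[n]^r$. A \emph{box} is a set $S_1\times\dots\times S_r$ with $|S_j|=n/q$ for all $j$. We view it as the concept that equals $1$ exactly on this set.

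Boxes have tiny mass under $D$, so the constant hypothesis $-1$ is nearly optimal, and the difficulty lies in certifying this. A collision test on one coordinate certifies that every box misses most positive examples. This suffices for a multiplicative guarantee. However, a box can hold a $1/q$ fraction of the positive examples while every coordinate is exactly uniform.

\begin{theorem}\label{thm:boxes}
Let $q\ge32$, $0<\eps<1$ and $r=\lceil3\cdot10^5/\eps\rceil$, and let $\cC$ be the class of boxes.
\begin{enumerate}[(a)]
\item $\cC$ can be testably learned w.r.t.\ $D$ up to error $(1+6/\sqrt q)\opt+\eps$ with $O(\sqrt n/\eps)$ samples.
\item Testably learning $\cC$ w.r.t.\ $D$ up to error $\opt+1/(8q)$ requires $n/(rq^5)-O(q^2)$ samples.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider a distribution on $[n]$ with collision probability $c\ge1/n$. The fraction of colliding pairs among $k$ samples has mean $c$ and variance $O(c/k^2+c^{3/2}/k)$ \cite{GR00}. Fix $k=O(\sqrt n)$ so that this estimate lies in $[c/2,3c/2]$ with probability $0.999$, and so that $k\ge2000$.

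The algorithm draws $\lceil2k/\eps\rceil$ examples and outputs $h\equiv-1$. If fewer than $k$ examples are positive, it accepts. Otherwise it picks a uniformly random $j\in[r]$ and estimates the collision probability of coordinate $j$ from the first $k$ positive examples. It accepts if and only if the estimate is at most $4/n$.

Let $\mu=\pr[y=1]=L(h,\cD)$. Let $P$ be the law of $x$ given $y=1$, and let $c_j$ be the collision probability of its $j$th coordinate.

For completeness, suppose the marginal is $D$. If $\mu\le\eps/300$, Markov's inequality shows that fewer than $k$ examples are positive with probability $0.99$. Otherwise, let $g\le1/\mu$ be the density of $P$ w.r.t.\ $D$. The functions $\E_D[g\mid x_j]-1$ are projections of $g$ onto mutually orthogonal subspaces of $L_2(D)$, and their squared norms are $nc_j-1$. Hence $\sum_j(nc_j-1)\le\E_Dg^2\le300/\eps$. So $c_j\le2/n$ for a $0.999$ fraction of the coordinates, and the algorithm accepts with probability at least $0.99$.

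For soundness we may assume $\mu>\eps$. By Chebyshev's inequality, at least $k$ examples are then positive with probability $0.999$. If every $c_j$ exceeds $8/n$, the algorithm rejects with probability at least $0.99$. If some $c_j\le8/n$, Cauchy--Schwarz shows that every box has $P$-mass at most $\sqrt{c_jn/q}\le\sqrt{8/q}\le1/2$. Then $\opt\ge(1-\sqrt{8/q})\mu$, and so $\mu\le(1+6/\sqrt q)\opt$.

(b) In each coordinate independently, choose a uniformly random partition of $[n]$ into $q$ equal parts, numbered $1,\dots,q$. Call this choice $\rho$. For $a\in[q]$, the parts numbered $a$ form a box. Let $P_\rho$ be uniform on the union of these $q$ disjoint boxes. Let $\cD_\rho$ be the equal mixture of $P_\rho$ labeled $1$ and $D$ labeled $-1$. Any one of the $q$ boxes shows that
\[ \opt\le\frac12-\frac1{2q}+\frac1{2q^r}\le\frac12-\frac1{4q}. \]

Run a tester-learner with error $\opt+1/(8q)$, and estimate $L(h)$ on $O(q^2)$ further examples. Consider the event that it accepts and the estimate exceeds $\frac12-\frac1{16q}$. This event has probability at most $0.02$ under every $\cD_\rho$. It has probability at least $0.98$ under $Q$, where every hypothesis has error $1/2$. Examples from $\cD_\rho$ or $Q$ can be generated by the same procedure from examples from $P_\rho$ or $D$. It therefore suffices to show that $\E_\rho P_\rho^{\otimes N}$ and $D^{\otimes N}$ are within TV distance $1/2$ when $N\le n/(rq^5)$.

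Let $g_\rho$ be the density of $P_\rho$ w.r.t.\ $D$. The $\chi^2$ divergence between the two laws is $\E\langle g_\rho,g_{\rho'}\rangle^N-1$, for independent $\rho,\rho'$. Let $n_j(a,b)$ be the size of the intersection, in coordinate $j$, of part $a$ of $\rho$ and part $b$ of $\rho'$. Put $X_{ab}=\sum_j(q^2n_j(a,b)/n-1)$. Since $\sum_{a,b}X_{ab}=0$, Hoeffding's lemma gives
\[ \langle g_\rho,g_{\rho'}\rangle=\frac1{q^2}\sum_{a,b}\prod_j\frac{q^2n_j(a,b)}n\le\frac1{q^2}\sum_{a,b}e^{X_{ab}}\le\exp\Big(\frac12\max_{a,b}X_{ab}^2\Big). \]
For fixed $a,b$, the $n_j(a,b)$ are independent hypergeometric variables, each with $n/q$ draws and mean $n/q^2$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives $\pr[X_{ab}^2>t]\le2e^{-\beta t}$, where $\beta=2n/(rq^3)\ge N$. Integrating, $\E e^{NX_{ab}^2/2}-1\le2N/\beta$. Summing over $a,b$ bounds the $\chi^2$ divergence by $Nrq^5/n\le1$. The TV distance is thus at most $1/2$.
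\end{proof}

\subsection{Parities}

\begin{theorem}\label{thm:parities}
Let $\cC$ be the class of parities on $\pmo^d$, where $d\ge2$, and let $D$ be uniform. Then $\cC$ can be testably learned w.r.t.\ $D$ up to error $800\,\opt$ with $O(d)$ samples. For $\delta\le1/12$, error $\opt+\delta$ requires $\Omega(d/\delta^2)$ samples.
\end{theorem}
\begin{proof}
Accept if every two distinct parities disagree on at least a quarter of the sample, and output an empirical risk minimizer. Completeness with $O(d)$ samples follows from Hoeffding's inequality and a union bound. Soundness is trivial if $\opt>1/800$. Otherwise, by Markov's inequality, an optimal parity errs on less than an eighth of the sample with probability $0.99$. If the tester accepts, this parity is then the unique minimizer.

For the lower bound, label uniform points by a random parity $f$, and flip each label with probability $\frac12-3\delta$. The excess error of $h$ is $6\delta\pr[h\ne f]$. So a hypothesis with excess error at most $\delta$ is within distance $1/6$ of $f$, and it determines $f$. Each example carries $O(\delta^2)$ nats about $f$, and Fano's inequality gives the claim.
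\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
If $m\ge1/\delta^2$, use Theorem~\ref{thm:boxes} with $q=32$, $\eps=1/512$ and $n=\Theta(m^2)$. Otherwise use Theorem~\ref{thm:parities} with $\eps=0$ and $d=\Theta(m)$. For the last statement, use Theorem~\ref{thm:boxes} with $q\ge\max\{32,36/\gamma^2\}$ and $\eps,\delta\le1/(16q)$.
\end{proof}

\section{Discussion}

\subsection{Implications for uniform convergence}

The sequence $\cR_M(\cC,D)$ is nonincreasing, and its limit $\cR_\infty$ is zero exactly when uniform convergence holds. Fix any $\psi$ with $\psi(0)=0$ and $\psi(t)\ge t$. By Theorem~\ref{thm:char}, the infimum of those $\eps$ for which error $\psi(\opt)+\eps$ is testably achievable with finitely many samples is exactly $\cR_\infty/2$. It does not depend on $\psi$, or on whether the tester may read labels. So the need for uniform convergence found in \cite{GKK23} does not come from competing with $\opt$ on very noisy data. It arises as soon as an algorithm must accept all labelings of $D$ and be trustworthy on noiseless data.

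\subsection{Implications for the quadratic gap}

The bounds of \cite{GKK23} place the sample complexity between $\sqrt M$ and $M$, where $M$ is the sample size needed for uniform convergence. Boxes attain both ends. There are at most $2^{nr}$ of them, so $M=O(n)$ when $r$ and the accuracy are fixed. Error $\opt+1/(8q)$ then takes $\Theta(n)$ samples, while error $(1+6/\sqrt q)\opt+\eps$ takes $O(\sqrt n)$. The position of a class inside this window therefore depends on the approximation ratio, and not only on the class and the marginal.

We do not know whether the factor $\log^2(1/\delta)$ in Theorem~\ref{thm:main} can be removed. It enters through Lemma~\ref{lem:compress}, where a prediction error is converted into an entropy.

\end{document}
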